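\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Secure Computation of Randomized Functions:\\ A Short Proof of the Optimal Rate\\ with Privacy Against Bob}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Alice and Bob hold $n$ i.i.d.\ pairs of inputs from finite alphabets and share no randomness. After one message from Alice, Bob must sample a randomized function of the inputs with vanishing total variation error. He may learn only $o(n)$ bits about her input beyond what his own input and output reveal. Data and Prabhakaran (2017) determined the optimal rate whenever this task is possible. We give a short, self-contained proof of their theorem, including its cardinality bound. Correctness of our code follows from one integral and one variance estimate, and privacy follows by counting bits. The converse uses subadditivity of entropy and a single convex hull. The same proof gives their rate for computation without privacy. We also show that for a securely computable function the optimal rate is the entropy of Bob's posterior on Alice's input, conditioned on his own input, whether or not the inputs have full support.
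\end{abstract}

\section{Introduction}\label{sec:intro}
In two-user secure computation, each user should learn no more about the other's data than the desired output forces. With information-theoretic security this is possible only for some functions. Kushilevitz \cite{Kushilevitz} and Beaver \cite{Beaver} identified the deterministic ones, and Kilian \cite{Kilian} treated randomized functions whose output goes to one user. Data \cite{Data} found optimal communication rates for such functions, with privacy against both users or against Alice alone. Data and Prabhakaran \cite{DP} then settled the case of a single message with privacy against Bob alone. Their theorem is the subject of this paper.

The achievability proof in \cite{DP} rests on the Slepian--Wolf theorem and on the output statistics of random binning \cite{OSRB}. It compares an ideal protocol with one that uses extra shared randomness, carries correctness and privacy from the first to the second, and then removes the extra randomness. The converse single-letterizes the rate and four constraints separately. For the passage to the limit, and for the existence of a feasible auxiliary variable, it appeals to arguments from \cite{Data}. Data, Kurri, Ravi, and Prabhakaran \cite{DKRP} extended the theorem to interactive protocols, building on the binning scheme of Yassaee, Gohari, and Aref \cite{YGA}. For the problem without privacy, Atif, Padakandla, and Pradhan \cite{APP} gave another achievability proof, based on joint typicality, binning, and Chernoff--Hoeffding bounds.

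Our proof quotes no coding theorem and analyzes only the actual code. The message has two parts. The first is a private coin toss of Alice that names one table in a fixed list, so it is independent of the inputs. The second names a row of that table, and to first order it is no longer than the information about Alice's input that Bob's output must reveal anyway. Hence correctness implies privacy. In the converse, every code defines a point of one fixed compact convex set. A limit of these points supplies the auxiliary variable, its Markov chains, and its cardinality bound together. Besides elementary properties of entropy, we use only the inequalities of Chebyshev and Fano and the theorem of Carath\'eodory.

The ingredients have precedents. A single table is the Wyner--Ziv code of Li and Anantharam \cite[Theorem 3]{LA}, which builds on \cite{LE}. The lower bound in \eqref{eq:match} is a finite case of their Poisson matching lemma, and we prove it directly. Replacing shared randomness by a short sampled list is Newman's idea \cite{Newman}; see \cite{BDHSW} for related sampling arguments in channel simulation. The truncated variance estimate is the usual one behind soft covering \cite{Hayashi,Cuff}. That meeting the cut-set bound forces privacy was shown, for a class of functions containing the deterministic ones, in \cite[Theorem 3]{DKRP}. The auxiliary variable in our converse appears in \cite{KP} for deterministic functions, and bounding cardinalities by convexity is classical \cite{AK}. What we contribute is the way these are combined, and the closed form in Theorem~\ref{thm:explicit}.

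Section~\ref{sec:problem} gives the model and the results. Section~\ref{sec:proof} contains the whole proof of the main theorem, followed by the derivation of the closed form. The Appendix covers computation without privacy.

\smallskip\noindent{\bf Notation.}
Logarithms are to base 2, $h$ is the binary entropy function, $[n]=\{1,\dots,n\}$, and $t^+=\max\{t,0\}$. As in \cite{DP}, total variation distance is written $\|p-q\|_1=\frac12\sum_s|p(s)-q(s)|$. It equals $\sum_s(p(s)-q(s))^+$.

\section{Problem Definition and Statements of Results}\label{sec:problem}
Fix a p.m.f.\ $p_{XYZ}=p_{XY}p_{Z|XY}$ on finite alphabets $\X,\Y,\Z$, and put $d=|\X||\Y||\Z|$. Input symbols of probability zero play no role, so we delete them; $p_{XY}$ need not have full support. Let $(X^n,Y^n,Z^n)$ consist of $n$ independent copies of $(X,Y,Z)$. Alice sees $X^n$ and Bob sees $Y^n$. A code of block-length $n$ and rate $R$ consists of a stochastic encoder $p_{M|X^n}$, with at most $2^{nR}$ possible messages, and a stochastic decoder $p_{\hat Z^n|MY^n}$. The joint law is $p_{X^nY^n}\,p_{M|X^n}\,p_{\hat Z^n|MY^n}$.

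\subsection{Computation With Privacy}
\begin{defn}\label{defn:secure}
A rate $R$ is \emph{achievable} if there is a sequence of codes of rate $R$ in which, for each $\epsilon>0$, a code of sufficiently large block-length $n$ satisfies
\begin{align}
\|p_{X^nY^n\hat Z^n}-p_{X^nY^nZ^n}\|_1&\le\epsilon,\label{eq:correct}\\
I(M;X^n|Y^n,\hat Z^n)&\le n\epsilon.\label{eq:private}
\end{align}
The infimum of the achievable rates is $R_S$. The pair $(p_{XY},p_{Z|XY})$ is \emph{computable with asymptotic security} if some rate is achievable.
\end{defn}
Our codes work for all large $n$, and our converse bounds hold for every $n$. It therefore makes no difference whether one asks for some large block-length or for all of them.

Call a finite-valued random variable $U$, jointly distributed with $(X,Y,Z)$, \emph{admissible} if it satisfies the Markov chains
\begin{align}
&U-X-Y,\label{eq:mc1}\\
&Z-(U,Y)-X,\label{eq:mc2}\\
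&U-(Y,Z)-X.\label{eq:mc3}
\end{align}

\begin{thm}[{\cite[Theorem 1]{DP}}]\label{thm:main}
If $(p_{XY},p_{Z|XY})$ is computable with asymptotic security, then an admissible $U$ exists and
\[
R_S=\min_{U\text{ admissible}}I(Z;U|Y).
\]
The minimum is attained with $|\U|\le|\X||\Y||\Z|+2$.
\end{thm}
An admissible $U$ is the message of a code with $n=1$ and $\epsilon=0$. So the equivalence of asymptotic and perfect secure computability \cite[Lemma 1]{DP} is a consequence of our proof, which does not assume it.

The minimization can be carried out explicitly. Let
\[
W=p_{X|YZ}(\,\cdot\,|Y,Z)
\]
be Bob's posterior on $X$, regarded as a random variable with finitely many values. This is a conditional version of the dependent part used by Wolf and Wullschleger \cite{WW}.

\begin{thm}\label{thm:explicit}
If $(p_{XY},p_{Z|XY})$ is computable with asymptotic security, then $R_S=H(W|Y)$.
\end{thm}
When $p_{XY}$ has full support, two outputs that are possible under $y$ give the same posterior exactly when their columns $p_{Z|XY}(z|\cdot,y)$ are proportional. In that case Theorem~\ref{thm:explicit} is \cite[Theorem 4]{DP}. We have not seen it stated for general supports.

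\subsection{Computation Without Privacy}
Define $R_{NS}$ as in Definition~\ref{defn:secure}, with \eqref{eq:private} dropped.
\begin{thm}[{\cite[Theorem 2]{DP}; see also \cite{YGA}}]\label{thm:noprivacy}
$R_{NS}$ is the minimum of $I(X,Z;U|Y)$ over all $U$ satisfying \eqref{eq:mc1} and \eqref{eq:mc2}. The minimum is attained with $|\U|\le|\X||\Y||\Z|+2$.
\end{thm}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Both directions use the continuity of entropy. Two laws at distance at most $\epsilon\le\frac12$ on a set of size $N$ can be coupled to disagree with probability at most $\epsilon$. By Fano's inequality, their entropies differ by at most $h(\epsilon)+\epsilon\log N$. A conditional entropy is a difference of two entropies. Thus, under \eqref{eq:correct} with $\epsilon\le\frac12$, replacing $\hat Z^n$ by $Z^n$ changes any conditional entropy formed from $X^n,Y^n,\hat Z^n$ by at most $n\phi(\epsilon)$, where
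\begin{equation}\label{eq:cont}
\phi(\epsilon)=2h(\epsilon)+2\epsilon\log d\longrightarrow0\quad\text{as }\epsilon\to0.
\end{equation}

\medskip\noindent{\bf Achievability:}
We first build a code of block-length one, without regard to privacy.

\begin{lem}\label{lem:code}
Let $(U,X,Y,Z)$ have law $p(x,y)p(u|x)p(z|u,y)$ on finite alphabets. For positive integers $K,L$ and $0<\eta<1$, let $\G$ be the set of $(u,x,y,z)$ with
\[
p(u|x)\le\eta L\,p(u|y)\qquad\text{and}\qquad p(z|u,y)\le\eta^2K\,p(z|x,y).
\]
There is a code of block-length one with message $M=(J,V)\in[K]\times[L]$ such that $J$ is independent of $(X,Y)$ and
\[
\|p_{XY\hat Z}-p_{XYZ}\|_1\le\Pr\{(U,X,Y,Z)\notin\G\}+2\eta.
\]
\end{lem}

\begin{proof}
Fill $K$ tables $\tau_1,\dots,\tau_K$, each indexed by $[L]\times\U$, with independent exponential random variables of mean one. The tables define the following code.
\begin{itemize}
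\item On input $x$, Alice draws $J$ uniformly from $[K]$. She selects the pair $(v,u)$ minimizing $\tau_J(v,u)/p(u|x)$ and sends $(J,v)$.
\item On input $y$ and message $(J,v)$, Bob selects the $\hat u$ minimizing $\tau_J(v,\hat u)/p(\hat u|y)$. He draws his output from $p(z|\hat u,y)$.
\end{itemize}
Division by zero gives $+\infty$, and the minimizers are almost surely unique. Fix $(x,y)$ with $p(x,y)>0$. All probabilities and expectations below are over the tables.

\emph{One table.} If the $\tau(s)$ are independent exponentials of mean one, $c_s\ge0$, and $c_{s_0}=1$, then conditioning on $\tau(s_0)=t$ gives
\begin{equation}\label{eq:race}
\Pr\{\tau(s)>c_s\tau(s_0)\text{ for all }s\ne s_0\}=\int_0^\infty e^{-t\sum_sc_s}\,dt=\frac1{\sum_sc_s}.
\end{equation}
Let $p(u|x)>0$, so that $p(u|y)\ge p(x|y)p(u|x)>0$, and take $s_0=(v,u)$. The event that Alice selects $(v,u)$ from table $j$ has this form with $c_{v',u'}=p(u'|x)/p(u|x)$, so its probability is $p(u|x)/L$. The event that she selects $(v,u)$ and Bob then selects $u$ has this form with
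\[
c_{v',u'}=\max\left\{\frac{p(u'|x)}{p(u|x)},\ \ind_{\{v'=v\}}\frac{p(u'|y)}{p(u|y)}\right\},
\qquad
\sum_{v',u'}c_{v',u'}\le\frac L{p(u|x)}+\frac1{p(u|y)}.
\]
Let $B_j(u)$ be the event that both users select $u$ when table $j$ is used. Summing over $v$ yields
\begin{equation}\label{eq:match}
p(u|x)\left(1+\frac{p(u|x)}{L\,p(u|y)}\right)^{-1}\le\Pr B_j(u)\le p(u|x).
\end{equation}
If $p(u|x)=0$, then $\Pr B_j(u)=0$.

\emph{Averaging over the tables.} Fix $z$ as well, write $r=p(z|x,y)$, and put
\[
g=\sum_{u:(u,x,y,z)\in\G}p(u|x)\,p(z|u,y)\le r,
\qquad
A_j=\sum_{u:(u,x,y,z)\in\G}\ind_{B_j(u)}\,p(z|u,y).
\]
Given the tables, the probability $P(z|x,y)$ that Bob outputs $z$ is at least $\bar A=\frac1K\sum_jA_j$. The $A_j$ are i.i.d. By \eqref{eq:match} and the first condition defining $\G$, we have $(1-\eta)g\le\E A_j\le r$. The events $B_j(u)$ for different $u$ are disjoint, so the second condition gives $0\le A_j\le\eta^2Kr$. Hence $\operatorname{Var}\bar A\le\E A_1^2/K\le\eta^2r^2$, and
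\[
\E\big(r-P(z|x,y)\big)^+\le(r-\E\bar A)+\sqrt{\operatorname{Var}\bar A}\le r-g+2\eta r.
\]
Multiply by $p(x,y)$ and sum over $x,y,z$. The left side becomes the expected total variation error of the code, and the right side becomes the bound in the lemma. Some choice of tables does at least as well as the average. For any fixed tables, $J$ is independent of $(X,Y)$.
\end{proof}

Now let $U$ be admissible. Apply Lemma~\ref{lem:code} to $n$ independent copies of $(U,X,Y,Z)$, with
\[
\eta=\frac1n,\qquad L=\Big\lceil2^{nI(X;U|Y)+n^{2/3}}\Big\rceil,\qquad K=\Big\lceil2^{nI(Z;U|X,Y)+n^{2/3}}\Big\rceil.
\]
By \eqref{eq:mc1} and \eqref{eq:mc2}, the random variables
\[
\log\frac{p(U^n|X^n)}{p(U^n|Y^n)}\qquad\text{and}\qquad\log\frac{p(Z^n|U^n,Y^n)}{p(Z^n|X^n,Y^n)}
\]
have means $nI(X;U|Y)$ and $nI(Z;U|X,Y)$. Each is a sum of $n$ bounded i.i.d.\ terms. Outside $\G$, one of them exceeds its mean by at least $n^{2/3}-2\log n$. By Chebyshev's inequality this has probability $O(n^{-1/3})$. So the total variation error $\epsilon_n$ tends to zero, while
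\begin{equation}\label{eq:rate}
\tfrac1n\log(KL)\longrightarrow I(X;U|Y)+I(Z;U|X,Y)=I(X,Z;U|Y).
\end{equation}
By \eqref{eq:mc3}, this limit equals $I(Z;U|Y)$.

It remains to check privacy. Since $J$ is independent of the inputs and $V$ takes at most $L$ values,
\[
H(X^n|M,Y^n)\ge nH(X|Y)-\log L=nH(X|U,Y)-o(n).
\]
Bob generates $\hat Z^n$ from $(M,Y^n)$, so by \eqref{eq:cont},
\begin{align*}
I(M;X^n|Y^n,\hat Z^n)&=H(X^n|Y^n,\hat Z^n)-H(X^n|M,Y^n)\\
&\le n\big[H(X|Y,Z)-H(X|U,Y)\big]+o(n).
\end{align*}
The bracket vanishes, because \eqref{eq:mc2} and \eqref{eq:mc3} show that both of its terms equal $H(X|U,Y,Z)$. Every rate above $I(Z;U|Y)$ is therefore achievable, and
\begin{equation}\label{eq:upper}
R_S\le I(Z;U|Y)\quad\text{for every admissible }U.
\end{equation}

\medskip\noindent{\bf Converse:}
Let $\Q$ be the compact set of p.m.f.'s of the form $q(x,y,z)=a(x)\,p(y|x)\,b(z|y)$, where the p.m.f.\ $a$ and the channel $b$ are arbitrary. Define
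\[
\Phi(q)=\big(q,\ H_q(X|Y),\ H_q(Z|Y)\big),\qquad \Sset=\operatorname{conv}\Phi(\Q).
\]
The map $\Phi$ is continuous and takes values in an affine space of dimension $d+1$. By Carath\'eodory's theorem, each point of $\Sset$ is a convex combination of at most $d+2$ points of $\Phi(\Q)$. In particular, $\Sset$ is compact.

\emph{From a code to a point of $\Sset$.} Take a code of rate $R$ satisfying \eqref{eq:correct} and \eqref{eq:private} with $\epsilon\le\frac12$. Fix $i$ and condition on a value of $(M,(Y_k)_{k\ne i})$. This pair is independent of $Y_i$ given $X_i$, and Bob generates $\hat Z_i$ from this pair and $Y_i$. So the conditional law of $(X_i,Y_i,\hat Z_i)$ lies in $\Q$. Averaging $\Phi$ of this law over the conditioning and over $i\in[n]$ gives the point
\begin{equation}\label{eq:point}
(\bar q,\alpha,\beta)=\frac1n\sum_{i=1}^n\Big(p_{X_iY_i\hat Z_i},\ H(X_i|M,Y^n),\ H(\hat Z_i|M,Y^n)\Big)\in\Sset.
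\end{equation}
Taking marginals and averaging do not increase total variation, so $\|\bar q-p_{XYZ}\|_1\le\epsilon$. Subadditivity of entropy, together with \eqref{eq:private} and \eqref{eq:cont}, gives
\begin{align*}
n\alpha&\ge H(X^n|M,Y^n,\hat Z^n)\ge H(X^n|Y^n,\hat Z^n)-n\epsilon\ge n\big[H(X|Y,Z)-\phi(\epsilon)-\epsilon\big],\\
n\beta&\ge H(\hat Z^n|M,Y^n)\ge H(\hat Z^n|Y^n)-nR\ge n\big[H(Z|Y)-\phi(\epsilon)-R\big].
\end{align*}

\emph{From a limit point to $U$.} Since $R_S$ is finite, we may choose codes with $\epsilon\to0$ and $R\to R_S$. By compactness, $\Sset$ contains a point $(p_{XYZ},\alpha^*,\beta^*)$ with
\[
\alpha^*\ge H(X|Y,Z),\qquad\beta^*\ge H(Z|Y)-R_S.
\]
Write this point as $\sum_{u=1}^{d+2}\lambda_u\Phi(q_u)$, with $q_u=a_u\,p_{Y|X}\,b_u\in\Q$, and set
\begin{equation}\label{eq:defU}
p(u,x,y,z)=\lambda_u\,a_u(x)\,p(y|x)\,b_u(z|y).
\end{equation}
This p.m.f.\ has marginal $p_{XYZ}$, and its form gives \eqref{eq:mc1} and \eqref{eq:mc2}. Also $H(X|U,Y)=\alpha^*$ and $H(Z|U,Y)=\beta^*$. Using \eqref{eq:mc2} in the first equality, we get
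\[
I(U;X|Y,Z)=H(X|Y,Z)-\alpha^*\le0,\qquad I(Z;U|Y)=H(Z|Y)-\beta^*\le R_S.
\]
The first inequality forces \eqref{eq:mc3}. Thus $U$ is admissible, takes at most $d+2$ values, and has $I(Z;U|Y)\le R_S$. By \eqref{eq:upper}, it attains the minimum and the minimum is $R_S$. This proves Theorem~\ref{thm:main}. \hfill$\square$

\begin{remark}
Our codes leak $o(n)$ bits, which is what Definition~\ref{defn:secure} and the theorem of \cite{DP} require. The binning argument in \cite{DP} also addresses the leakage without the normalization by $n$. That property is not part of the theorem, and we do not claim it for our codes.
\end{remark}

\subsection{Arbitrary $p_{XY}$: an explicit expression for the rate}
\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $U$ attain the minimum in Theorem~\ref{thm:main}. Whenever $p(u,y,z)>0$, the chains \eqref{eq:mc2} and \eqref{eq:mc3} give
\[
p_{X|UY}(\cdot|u,y)=p_{X|UYZ}(\cdot|u,y,z)=p_{X|YZ}(\cdot|y,z).
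\]
So $W$ is a function of $(U,Y)$ as well as of $(Y,Z)$, and $R_S=I(Z;U|Y)\ge H(W|Y)$.

For the reverse inequality, keep $(U,X,Y)$ and draw a new output $Z'$ from $p_{Z|WY}(\cdot|W,Y)$ with fresh randomness. The definition of $W$ implies $X-(W,Y)-Z$, so $(X,Y,W,Z')$ has the same law as $(X,Y,W,Z)$. In particular, $W$ is a function of $(Y,Z')$. The chain \eqref{eq:mc1} is unchanged, and \eqref{eq:mc2} holds for $Z'$ because $Z'$ is generated from $(U,Y)$. The conditional law of $X$ given $(U,Y,Z')$ is therefore $W$. As this depends only on $(Y,Z')$, the chain \eqref{eq:mc3} holds for $Z'$ too. Now \eqref{eq:upper} and the chain $Z'-(W,Y)-U$ give
\[
R_S\le I(Z';U|Y)\le I(W;U|Y)\le H(W|Y).\qedhere
\]
\end{proof}

\appendices
\section{Proof of Theorem~\ref{thm:noprivacy}}
\noindent{\bf Achievability:} The argument leading to \eqref{eq:rate} uses only \eqref{eq:mc1} and \eqref{eq:mc2}. So $R_{NS}\le I(X,Z;U|Y)$ for every $U$ satisfying these two chains. The choice $U=X$ shows that $R_{NS}$ is finite.

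\medskip\noindent{\bf Converse:} Every code defines a point \eqref{eq:point} of $\Sset$. If the code has rate $R$ and satisfies \eqref{eq:correct} with $\epsilon\le\frac12$, then $\|\bar q-p_{XYZ}\|_1\le\epsilon$ and
\[
n(\alpha+\beta)\ge H(X^n,\hat Z^n|M,Y^n)\ge H(X^n,\hat Z^n|Y^n)-nR\ge n\big[H(X,Z|Y)-\phi(\epsilon)-R\big].
\]
Let $\epsilon\to0$ and $R\to R_{NS}$, take a limit point $(p_{XYZ},\alpha^*,\beta^*)$, and define $U$ by \eqref{eq:defU}. Then $U$ takes at most $d+2$ values and satisfies \eqref{eq:mc1} and \eqref{eq:mc2}. By \eqref{eq:mc2}, $H(X,Z|U,Y)=\alpha^*+\beta^*$, and hence $I(X,Z;U|Y)\le R_{NS}$. \hfill$\square$

\end{document}
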